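# The Sharp Cost of Interactive Multiple Chi-squared Tests and the Random Threshold Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multiple χ² tests of independence in which each hypothesis is chosen after the earlier results have been seen. At most $K$ tests are run on one sample, and testing stops after $s$ rejections. We show that the sparse vector technique with Bonferroni correction does not control the familywise error rate (FWER) in this setting, even for $s=2$. We then determine the cost of a valid correction. As $s\to\infty$ and $K/s\to\infty$, procedures based on the test statistics have a sharp detection threshold at the noncentrality $\sqrt{24s}\,\log(K/s)$. Reading the complete contingency tables cannot bring it below $\sqrt{2/\pi}$ times this value. The threshold is attained by the *random threshold mechanism*, which is also $\epsilon$-differentially private.

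## 1. Introduction

A case-control sample is rarely used only once. In a genome-wide association study, an analyst may screen many variants, combine the significant ones into a new variable, and test that variable on the same individuals. The curator of the sample must protect those individuals and must also prevent false discoveries.

Kakizaki et al. (2017) addressed both requirements. Their unit circle mechanism (UCM) is a differentially private χ² test whose noise vanishes as the sample size $N$ grows. They combined it with the sparse vector technique (SVT) and Bonferroni correction, and proposed the result, UCM+SVT, for interactively chosen hypotheses. Vanishing noise has a side effect, however. Each rejection tells the analyst something about the sampling error, and later hypotheses can exploit it. We therefore ask: *what correction does interaction require, and how strong must an association be to survive it?*

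We obtain three results. First, Bonferroni correction fails. For any fixed privacy budget and any $s\ge2$, an analyst can drive the FWER of UCM+SVT towards one. A fixed cutoff must be corrected for about $K^s$ tests rather than $K$ (Theorem 1).

Second, we prove a lower bound. Put

$$
\delta_*=(24s)^{1/4}\sqrt{\log(K/s)} .
$$

Below the standardized effect $\delta_*$, every procedure based on the test statistics makes a false discovery or misses such an effect, with probability tending to one. The procedure may be randomized, may use its whole history, and need not be private. For procedures that read the complete tables, the same holds below $(2/\pi)^{1/4}\delta_*\approx0.893\,\delta_*$ (Theorem 2).

Third, we give a private mechanism that avoids both kinds of error above $\delta_*$ (Theorems 3 and 4). It draws each cutoff at random from a window that narrows as discoveries accumulate.

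Earlier work gave the upper bound $O(\sqrt s\log K)$ on the noncentrality. To our knowledge, neither a lower bound of order $\sqrt s\log(K/s)$ nor a sharp constant was known. Section 3.4 gives the comparison. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. χ²-Test of Independence

The sample consists of $N/2$ cases drawn from a distribution $P_1$ and $N/2$ controls drawn from $P_0$, all independently. A *variable* is a $\{0,1\}$-valued function $f$ of a record. Its contingency table is specified by the numbers $c_{11}$ of cases and $c_{10}$ of controls with $f=1$. Let $\hat p=(c_{11}+c_{10})/N$ and $\hat\sigma^2=\hat p(1-\hat p)$. Pearson's statistic is $\chi^2=z^2$, where

$$
z=\frac{c_{11}-c_{10}}{\hat\sigma\sqrt N}\qquad(z=0\text{ if }\hat\sigma=0).
$$

Let $p_i=P_i(f=1)$, $p=(p_0+p_1)/2$ and $\sigma^2=p(1-p)$. The *effect* of $f$ is

$$
\mu=\frac{\sqrt N\,(p_1-p_0)}{2\sigma}.
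$$

The null hypothesis is $\mu=0$, and $\mu^2$ is the noncentrality. For a given variable, $\mu^2$ is proportional to the sample size.

### 2.2. Differential Privacy and SVT

Two samples are adjacent if they differ in one record. Group sizes are public. A mechanism is $\epsilon$-differentially private ($\epsilon$-DP) if the probability of any set of transcripts changes by a factor of at most $e^\epsilon$ between adjacent samples.

SVT receives adaptively chosen queries $u_k$ of sensitivity $\Delta$ and reports whether

$$
u_k+\mathrm{Lap}(4s\Delta/\epsilon)>\zeta,\qquad \zeta\sim\mathrm{Lap}(2s\Delta/\epsilon).
$$

It redraws $\zeta$ after each positive answer and stops after $s$ of them. It is $\epsilon$-DP (Dwork & Roth, 2014, Theorem 3.25).

## 3. Interactive Multiple χ²-Test

### 3.1. Setting

In round $k$ the analyst chooses a variable $f_k$, and the procedure answers $\mathsf{acc}$ or $\mathsf{rej}$. The interaction ends after $K$ rounds or $s$ rejections. The analyst sees the sample only through the answers. Guarantees must hold for every population and every analyst, so the analyst's strategy may be tailored to $(P_0,P_1)$.

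**Definition 1.** A *$\delta$-error* occurs if a variable with $\mu=0$ is rejected, or a variable with $|\mu|\ge\delta$ is accepted. The FWER is the probability of the first event.

**Definition 2.** A procedure is *table-based* if its $k$-th answer depends only on its own randomness and the contingency tables of $f_1,\dots,f_k$. It is *statistic-based* if it uses those tables only through $z_1,\dots,z_k$, rounded to a precision that is arbitrary but independent of $N$.

Rounding is needed because the exact digits of $z$ can encode the margins. Rules that read numerical $p$-values are statistic-based. Input perturbation, output perturbation and UCM+SVT are table-based.

Except in Theorem 1 and Lemma 1, limits are taken as $s\to\infty$ and $K/s\to\infty$. We write $L=\log(K/s)$. Positive constants $c,C$ depend only on a fixed $\eta\in(0,1)$. For $\delta$ of the order of $\delta_*$, we have

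$$
\log K=o(\delta^2),\qquad L/\delta=O(\delta/\sqrt s). \tag{1}
$$

### 3.2. Gaussian Limit

Let $W$ be a centered Gaussian process on a Hilbert space with $\mathbb E\,W(w)W(w')=\langle w,w'\rangle$. In the *Gaussian model*, a query consists of an effect $\mu$ and a direction $w$ with $|w|\le1$. The procedure observes only

$$
y=\mu+W(w).
$$

Binary variables cannot produce arbitrary families of directions. Our lower bounds use two families that they can produce.

- *Rare directions* are the functions $\pm\mathbf 1_A/\sqrt{|A|}$ in $L^2[0,\infty)$, where $A$ is a finite union of bounded intervals and $|A|$ is its length. They represent rare variants, their unions, and the complements of these.
- *Balanced directions* are mean-zero $\pm1$-valued functions of finitely many independent coins. We require that each query copy a new fair coin on an event of positive probability that is independent of all earlier coins.

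**Lemma 1.** *Fix $K,s,\delta$. Suppose an analyst in the Gaussian model forces every procedure into a $\delta$-error with probability at least $a$.*

*(i) If it uses rare directions, then for every precision and all large $N$, some population and analyst force every statistic-based procedure into a $\delta$-error with probability at least $a-1/K$.*

*(ii) If it uses balanced directions, the same holds for every table-based procedure.*

The proof is in Appendix A.

### 3.3. Bonferroni Correction

If the variables are fixed in advance, Bonferroni correction at level $\alpha$ rejects when $|z|>t$, where $t^2=(2+o(1))\log K$. A noncentrality of order $\log K$ then suffices.

UCM+SVT reduces to this rule in large samples. The squared unit circle statistic for a χ² cutoff $\tau$ equals $1+4\hat\sigma^2(\chi^2/\tau-1)$. For fixed $K,s,\epsilon$, the SVT noise added to the statistic is $O_P(N^{-1/2})$. Thus, with exact calibration at level $\alpha/K$ and with $\sigma^2\sqrt N\to\infty$, it rejects when $|z|>t+o_P(1)$.

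**Theorem 1.** *Fix $s\ge2$, and let $(2-o(1))\log K\le t^2\le(1-\eta)\,2s\log K$. Consider a procedure that rejects exactly when $|z|>t+o_P(1)$, as $N\to\infty$, for variables with $\sigma^2\sqrt N\to\infty$. There are populations and analysts for which*

$$
\lim_{K\to\infty}\ \lim_{N\to\infty}\mathrm{FWER}=1 .
$$

The proof is in Appendix B. The phenomenon is a form of Freedman's paradox (Freedman, 1983).

Conversely, a deterministic analyst can submit at most $\sum_{j=1}^s\binom Kj\le K^s$ different variables over all possible transcripts. Testing each at level $\alpha/K^s$ is therefore valid. This is the counting argument behind SparseValidate (Dwork et al., 2015), and Theorem 1 shows that its exponent is necessary for a fixed cutoff.

### 3.4. Methods Based on Noise

Noise that does not vanish can do better than counting. Dwork et al. (2015) and Bassily et al. (2016) established this through differential privacy, and Rogers et al. (2016) derived corrected $p$-values. In our units, the verification algorithm of Feldman & Steinke (2017) detects noncentrality $O(\sqrt s\log K)$.

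Two lower bounds are close to ours. Wang et al. (2016) study noise-adding procedures that release estimates for all $K$ Gaussian queries. They show that the minimax squared error has order $\sqrt K$, with constants $1/(2\sqrt3)$ and $2$. Their result does not address a limited number of rejections. Steinke & Ullman (2017) show that private selection of $s$ out of $K\gg s$ fixed coordinates needs $\Omega(\sqrt s\log K)$ samples. That is a cost of privacy, and it gives no lower bound on the noncentrality as $N\to\infty$.

Mechanisms that use individual records form a larger class than Definition 2. Gribelyuk et al. (2026) study the sample size $\tilde O(\sqrt K/a+1/a^2)$ for answering $K$ statistical queries to accuracy $a$ in that class. At such a rate, adaptivity costs only logarithmic factors in large samples. We claim optimality only for the classes in Definition 2.

## 4. Power of Interactive χ²-Test

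**Theorem 2.** *In each of the following cases, for all $N$ large enough in terms of $K,s,\eta$ and the precision, there are a population and an analyst against which every procedure of the stated class makes a $\delta$-error with probability $1-o(1)$:*

*(i) statistic-based procedures, with $\delta\le(1-\eta)\delta_*$;*

*(ii) table-based procedures, with $\delta\le(1-\eta)(2/\pi)^{1/4}\delta_*$.*

The proof is in Appendix C. The following sketch explains the constant.

The analyst probes new variables whose effects are exponentially distributed with rate $\lambda$. Given a large observed statistic, the sampling error is then nearly $N(\lambda,1)$. Every discovery thus carries the bias $\lambda$, whatever rule selected it. Pooling the discoveries gives a direction with bias $B=(\sum\lambda_i^2)^{1/2}$.

With this direction, the analyst can place a null statistic anywhere in $[0,B]$ and can pull an effect $\delta$ down to $\delta-B$. The procedure must therefore pass from accepting to rejecting inside $[B,\delta-B]$. The analyst can then afford $\lambda=L/(\delta-2B)$ and still have a fraction $s/K$ of its probes rejected. The window closes after

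$$
\frac1{L^2}\int_0^{\delta/2}(\delta-2B)^2\,2B\,dB=\frac{\delta^4}{24L^2} \tag{2}
$$

discoveries. This is fewer than $s$ exactly when $\delta<\delta_*$.

The constant bias under an exponential prior is an instance of Tweedie's formula (Efron, 2011). Steinke & Ullman (2017) use a beta prior for a similar purpose. Pooling selected queries is a standard attack (Blum & Hardt, 2015; Wang et al., 2016). The additional step here is to feed the accumulated bias back, so that later discoveries leak more.

## 5. Random Threshold Mechanism

### 5.1. Design of the Thresholds

The mechanism follows Eq. 2 from the curator's side. Let $F(x)=6x^2-8x^3+3x^4$, the Beta$(2,3)$ distribution function. For $j=0,\dots,s$, put

$$
B_j=\frac{\delta_*}2F^{-1}(j/s),\quad\text{so that}\quad\int_0^{B_j}(\delta_*-2B)^2\,2B\,dB=jL^2 . \tag{3}
$$

Set $\delta=(1+\eta)\delta_*$ and $b_j=B_j+\eta\delta_*/4$. After $j$ rejections, the cutoff is drawn from $[b_j,\delta-b_j]$.

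Its distribution function should grow exponentially across this window and be smooth at both ends. Let $\kappa=s/(KL)$ and define

$$
x(t)=\kappa\,(e^{t/4}-1)_+^4,\qquad G(t)=1-\Big(\frac{1-x(t)}{1+x(t)}\Big)_+^4 .
$$

Then $G$ is a distribution function on $[0,\ell]$, where $\ell=4\log(1+\kappa^{-1/4})=(1+o(1))L$.

**Lemma 2.** *$G$ is three times continuously differentiable, and $G$ and $1-G$ are log-concave. On $(0,\ell)$, for every $\theta\in(0,1]$,*

$$
\frac{G'^2}{G}+\frac{G'^2}{1-G}\le(1+\theta)^2G+\frac{128\kappa}{\theta^4},
$$

$$
\frac{G'^4}{G^3}+\frac{G'^4}{(1-G)^3}+|G'|+|G''|+|G'''|\le C(G+\kappa).
$$

The proof is in Appendix D. Put

$$
\lambda_j=\frac{\ell}{\delta-2b_j},\qquad q_j(y)=G\big(\lambda_j(y-b_j)\big).
$$

By Lemma 2, the Fisher information in one answer is at most about $\lambda_j^2$ times the probability of rejection. Charging only for rejections is in the spirit of Cohen & Lyu (2023). Bounded noise was used to avoid union bounds by Dagan & Kur (2022).

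> **Algorithm 1** Random Threshold Mechanism
>
> **Require:** sample, $K$, $s$, $\eta$, privacy budget $\epsilon\in(0,\infty]$
>
> 1. Set $j=0$ and $\Delta=(1+\delta)/\sqrt N$. Draw $\zeta\sim\mathrm{Lap}(2s\Delta/\epsilon)$.
> 2. For $k=1,\dots,K$, while $j<s$:
>    - Receive $f_k$ and evaluate its contingency table.
>    - Draw $T_k$ from the distribution function $q_j$.
>    - Set $u_k=|c_{11}-c_{10}|/\sqrt N-T_k\hat\sigma$.
>    - If $u_k+\mathrm{Lap}(4s\Delta/\epsilon)>\zeta$, output $\mathsf{rej}$, increase $j$ by one, and redraw $\zeta$. Otherwise output $\mathsf{acc}$.

For $\epsilon=\infty$, the rule is simply to reject when $|z_k|>T_k$.

### 5.2. Privacy Analysis of Random Threshold Mechanism

Following the idea behind UCM, $u_k$ describes the region $\chi^2>T_k^2$ by a function of low sensitivity.

**Theorem 3.** *Algorithm 1 is $\epsilon$-DP.*

*Proof.* Replacing one record changes $|c_{11}-c_{10}|$ by at most $1$ and $\hat\sigma^2$ by at most $1/N$. Hence $\hat\sigma$ changes by at most $1/\sqrt N$. Since $0\le T_k\le\delta$, the sensitivity of $u_k$ is at most $\Delta$. Given the randomness used to draw the cutoffs, the algorithm is SVT. ∎

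### 5.3. Utility Analysis of Random Threshold Mechanism

**Lemma 3.** *In the Gaussian model, the rule that rejects when $|y_k|>T_k$ makes a $(1+\eta)\delta_*$-error with probability $o(1)$, uniformly over analysts.*

The proof is in Appendix E. Like Jung et al. (2020), we study the posterior distribution of the data given the transcript. Here that posterior remains strongly log-concave, which lets us bound its mean without losing a constant factor.

**Theorem 4.** *Suppose every submitted variable has $\sigma\ge\sigma_0$, and*

$$
N\sigma_0^6\min\{1,\epsilon^2\}\ge(s\log K)^8 . \tag{4}
$$

*Then Algorithm 1 makes a $(1+\eta)\delta_*$-error with probability $o(1)$, uniformly over populations and analysts. For $\epsilon=\infty$, this remains true if each $z_k$ is rounded to precision $(s\log K)^{-3}$.*

The proof is in Appendix F. The variables used for Theorem 2 satisfy Eq. 4 for large $N$. Hence Theorems 2 and 4 identify $\delta_*^2=\sqrt{24s}\,\log(K/s)$ as the sharp noncentrality threshold for statistic-based procedures. Privacy at any fixed $\epsilon$ can be added without raising it.

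The exact constant for table-based procedures remains open: their threshold lies between $\sqrt{2/\pi}\,\delta_*^2$ and $\delta_*^2$. Our results are asymptotic. We have not optimized the exponent in Eq. 4 or evaluated the mechanism at practical sample sizes.

## Appendix A. Proof of Lemma 1

Let a record consist of independent uniform coordinates and a marker that distinguishes $P_1$ from $P_0$. The marker serves only to supply variables with prescribed effects.

Fix the analyst's randomness. Its strategy is then a finite tree with a query $(\mu_v,w_v)$ at each node $v$. The approximations below are uniform over procedures, so we may average over this randomness by dominated convergence. If $N$ is too small to realize a given tree, the analyst submits fair coins instead.

**(i)** For $w_v=\mathbf 1_A/\sqrt{|A|}$, let $f_v$ indicate that the first coordinate lies in $N^{-1/4}A$. Then $\sigma^2\sim N^{-1/4}|A|$. Among cases, modify this set by measure $O(\sigma/\sqrt N)=o(\sigma^2)$ so that the effect is exactly $\mu_v$. For a negative direction, use the complement of the variable built for $(-\mu_v,-w_v)$.

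The multivariate central limit theorem and $\hat\sigma/\sigma\to1$ give

$$
(z_v)_v\ \Rightarrow\ (\mu_v+W(w_v))_v . \tag{5}
$$

The limit has continuous marginals, so the rounded vectors converge in total variation. A rule that reads rounded values of $y$ is a procedure in the Gaussian model. This proves (i).

**(ii)** Let the analyst also draw $U_1,\dots,U_K$ independently and uniformly from $[-K^2,K^2]$. In round $k$, start from the variable $\mathbf 1\{w_k=1\}$. Using new coins, overwrite it on a vanishing fraction of the population so that

$$
p_1=\frac12+\frac{U_k+\mu_k}{2\sqrt N},\qquad p_0=\frac12+\frac{U_k-\mu_k}{2\sqrt N}.
$$

The effect is $\mu_k/(2\sigma)$. It vanishes when $\mu_k=0$, and its absolute value is at least $|\mu_k|$.

Along any path of the tree, the joint law of the variables converges to a law with full support on the discrete cube. The lattice local limit theorem (Bhattacharya & Ranga Rao, 1976, Chapter 5) then shows that the count vector is within $o(1)$ in total variation of the Gaussian vector with the same mean and covariance, rounded to integers. We may therefore replace $(c_{11},c_{10})$ by the nearest integers to

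$$
\frac N4+\frac{\sqrt N}4\,(t_k\pm y_k),\qquad t_k=U_k+W'(w_k),
$$

where $W'$ is an independent copy of $W$. There are finitely many paths, so the error probability changes by $o(1)$ as $N\to\infty$.

Now compare this with the interaction in which the procedure draws each $t_k$ itself, uniformly from $[-K^2,K^2]$. In that interaction $w_k$ is independent of $W'$. Coupling round by round, the two differ with probability at most $\sum_k\mathbb E|W'(w_k)|/(2K^2)\le1/(2K)$. The new procedure reads only $y_1,y_2,\dots$, which proves (ii). ∎

## Appendix B. Proof of Theorem 1

By Eq. 5, we may work with rare directions in the Gaussian model. Here and below, $\varphi$, $\Phi$ and $\bar\Phi$ are the standard normal density, distribution function and tail. Put $x=\sqrt{2(1-\eta)\log K}$. Then

$$
t\le x\sqrt s,\qquad K\bar\Phi(x)\to\infty,\qquad K\bar\Phi(2t-x)\to0 .
$$

Until $s-1$ rejections have occurred, query unused unit intervals with effect $t-x$. Such a query has $y=t-x+\xi$ with a new $\xi\sim N(0,1)$. It is rejected when $\xi>x$ or $\xi<x-2t$. With probability $1-o(1)$, the $s-1$ rejections occur within $K/2$ rounds and all have $\xi>x$.

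In each remaining round, query the union of the rejected intervals and one unused unit interval, with effect $0$. Then $y>((s-1)x+\xi)/\sqrt s$ with a new $\xi$, so $y>t$ whenever $\xi>x$. This happens in some remaining round with probability $1-o(1)$. ∎

## Appendix C. Proof of Theorem 2

By Lemma 1, it suffices to construct analysts in the Gaussian model. Put $\omega=1$ for rare directions and $\omega=2/\pi$ for balanced directions. A $\delta$-error is also an error for every smaller $\delta$, so take $\delta=(1-\eta)\omega^{1/4}\delta_*$. Let $\gamma=\eta/20$. In this appendix, $\lambda_j$ denotes the analyst's rates.

### C.1. Schedule

Starting from $\beta_0=\sqrt\omega$, define

$$
\lambda_j=\frac{(1-\gamma)L}{(1+6\gamma)\delta-2\beta_j},\qquad\beta_{j+1}^2=\beta_j^2+\omega\lambda_j^2,
$$

up to the first index $J$ with $\beta_J\ge(\frac12+2\gamma)\delta$. For $j<J$, Eq. 1 gives

$$
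\frac L{2\delta}\le\lambda_j\le\frac L{2\gamma\delta}=o(\delta). \tag{6}
$$

Hence $\beta_J\le(\frac12+3\gamma)\delta$. Comparing a Riemann sum of mesh $o(\delta)$ with the integral in Eq. 2, we obtain

$$
\omega(1-\gamma)^2L^2J=\sum_{j<J}\big((1+6\gamma)\delta-2\beta_j\big)^2(\beta_{j+1}^2-\beta_j^2)\le\frac{(1+6\gamma)^4\delta^4}{24}+o(\delta^4).
$$

Therefore $J\le(1-\eta)s$ eventually.

Let $a_j=\beta_j-3\gamma\delta$ if $\beta_j\ge4\gamma\delta$, and $a_j=0$ otherwise. Define

$$
Q_j=[0,\ \beta_j-2\gamma\delta],\qquad I_j=[\delta-\beta_j-\gamma\delta,\ \delta-\beta_j+2\gamma\delta],
$$

where $Q_j$ may be empty. These definitions give $I_J\subset Q_J$, and for $j<J$,

$$
\gamma\delta\le y-a_j\le(1-\gamma)L/\lambda_j\qquad\text{for all }y\in I_j\setminus Q_j. \tag{7}
$$

### C.2. The Analyst

Some queries are called *probes*. Let $j$ be the number of probes rejected so far. The analyst maintains a pooled direction $g_j$, and we write $H_j=W(g_j)$.

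- With rare directions, a *new* direction is given by an unused interval, which has length $\lambda_j^2$ for a probe and length $1$ otherwise. The direction $g_j$ is given by the union of a reserved unit interval and the intervals of the rejected probes. This union has length $\beta_j^2$. Its *$\rho$-dilution* adds an unused interval so that the total length is $\beta_j^2/\rho^2$.
- With balanced directions, a *new* direction is a new fair sign. Let $r_*$ be a reserved sign and $r_0,\dots,r_{j-1}$ the signs of the rejected probes. Put $g_j=\operatorname{sign}(r_*+\sum_{i<j}\lambda_ir_i)$, with ties resolved by $r_*$. Its *$\rho$-dilution* copies $g_j$ with probability $\rho$ and a new fair sign otherwise, as decided by a new coin.

In both cases a $\rho$-dilution $w$ satisfies $W(w)=\rho H_j+\sqrt{1-\rho^2}\,\xi$, where $\xi\sim N(0,1)$ is independent of the past.

In each round the analyst chooses at random among the following queries.

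1. *Probe*, with probability $L^{-2}$ if $j<J$, and never if $j=J$. The direction is new, and the effect is $a_j$ plus an exponential variable of rate $\lambda_j$.
2. *Decoy*, with probability $\sqrt s/K$. The direction is the negative of the $(1-1/\delta)$-dilution, and the effect is uniform on $[\delta,(1+\gamma)\delta]$.
3. *Plain null*, with half of the remaining probability. The direction is new and the effect is $0$.
4. *Biased null*, with the other half. The direction is the $\rho$-dilution with $\rho$ uniform on $(0,1)$, and the effect is $0$.

Each kind of null has probability at least $1/3$ eventually.

Let $\mathcal G_{k-1}$ contain the procedure's randomness, everything drawn before round $k$, and the values of $W$ on all functions of the intervals or coins used so far, including the reserved one. Given $\mathcal G_{k-1}$, the procedure rejects exactly when $y_k$ lies in some Borel set $D_k$. This set does not depend on the kind of query.

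### C.3. Bias of the Discoveries

For a probe, write $y=\mu+\xi$, $a=a_j$ and $\lambda=\lambda_j$. The joint density of $(y,\xi)$ is

$$
\lambda e^{-\lambda(y-a)+\lambda^2/2}\,\varphi(\xi-\lambda)\,\mathbf 1\{\xi\le y-a\}.
$$

Thus $y$ has density

$$
h_j(y)=\lambda e^{-\lambda(y-a)+\lambda^2/2}\,\Phi(y-a-\lambda). \tag{8}
$$

We may generate the pair as follows. Draw $y$, and independently draw $\xi'\sim N(\lambda,1)$. If $\xi'\le y-a$, set $\xi=\xi'$. Otherwise call the probe *defective* and draw $\xi$ from its conditional law given $y$. Since $\Phi\bar\Phi\le2\varphi$, defective probes have sub-density

$$
h_j(y)\,\bar\Phi(y-a-\lambda)\le2\lambda\,\varphi(y-a). \tag{9}
$$

The decision does not depend on $\xi'$. Hence the values $\xi_i'-\lambda_i$ at successive rejected probes are independent standard normals. For indices that are never reached, use independent copies here and below.

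Let $H_j'$ be $H_j$ with each rejected probe's $\xi_i$ replaced by $\xi_i'$. We claim that $H_j'$ is normal with variance $1$ and mean $\beta_j+o(\delta)$, uniformly in $j$.

For rare directions, $H_j'=(\xi_*+\sum_{i<j}\lambda_i\xi_i')/\beta_j$, where $\xi_*\sim N(0,1)$ comes from the reserved interval. The variance is $1$ and the mean is $\beta_j-1/\beta_j$.

For balanced directions, expand $g_j=\sum_S\hat g_j(S)\,r_S$ in products of signs. When $|S|\ge2$, the value $W(r_S)$ is independent of everything observed up to and including the rejection of the last member of $S$. These values, $W(r_*)$ and the $\xi_i'-\lambda_i$ are therefore independent standard normals. The variance is $1$ by Parseval's identity. The mean is

$$
\sum_{i<j}\lambda_i\hat g_j(\{i\})=\mathbb E\Big|r_*+\sum_{i<j}\lambda_ir_i\Big|-\hat g_j(\{*\})=\beta_j+O(1+\max_i\lambda_i).
$$

The last step uses the Berry–Esseen bound in Wasserstein distance: a sum of independent fair signs with weights $t_i$ is within $C\sum|t_i|^3/\sum t_i^2$ of the normal law with the same variance. Eq. 6 completes the claim.

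A union bound and Eq. 1 now give

$$
\Pr\Big[\max_{j\le J}|H_j'-\beta_j|>\gamma\delta/2\Big]=o(1). \tag{10}
$$

### C.4. Defective Probes Are Not Rejected

Call round $k$ *regular* if it is played, no error has occurred before it, no defective probe has been rejected before it, and $|H_j-\beta_j|\le\gamma\delta/2$. In a regular round, let $e_k$ be the conditional probability of an error given $\mathcal G_{k-1}$. In other rounds put $e_k=0$. There is at most one first error, so

$$
\sum_k\mathbb E\,e_k\le1. \tag{11}
$$

In a regular round,

$$
e_k\ge\frac13\int_{D_k}\varphi\qquad\text{and}\qquad e_k\ge\frac{c\,|D_k\cap Q_j|}\delta. \tag{12}
$$

The first bound comes from plain nulls. For the second, let $y\in Q_j$. Then $y+1\le H_j-\gamma\delta$ and $H_j\le\delta$. The interval of values $\rho\in[y/H_j,(y+1)/H_j]$ has length at least $1/\delta$. On it, $|y-\rho H_j|\le1$ and $\gamma\le1-\rho^2\le1$. So the density of a biased null at $y$ is at least $c/\delta$.

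If $a_j=0$, combine Eq. 9 with the first bound in Eq. 12. If $a_j>0$, then $[a_j-\gamma\delta,a_j+\gamma\delta]\subset Q_j$, and we use the second bound. In either case, the conditional probability that a regular round rejects a defective probe is at most

$$
CL^{-2}\lambda_j\delta\,\big(e_k+e^{-\gamma^2\delta^2/2}\big).
$$

By Eqs. 1, 6 and 11, the probability that this ever happens is $O(1/L)$.

### C.5. Regular Rounds Are Few

In a regular round, a decoy has density at most $1/(\gamma\delta)$. It lies in $I_j$ whenever its new noise satisfies $|\xi|\le1$, which has probability above $2/3$. Thus either it would be accepted with probability at least $1/3$, or $|D_k\cap I_j|\ge\gamma\delta/3$. At least one of the following cases therefore holds.

1. A decoy would be accepted with probability at least $1/3$. Then $e_k\ge\sqrt s/(3K)$.
2. $|D_k\cap Q_j|\ge\gamma\delta/6$. Then $e_k\ge c$ by Eq. 12.
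3. $|D_k\cap(I_j\setminus Q_j)|\ge\gamma\delta/6$. Then $j<J$. By Eqs. 6–8, $h_j\ge\frac12\lambda_je^{-(1-\gamma)L}$ on this set. So the round rejects a probe with probability at least $c\,e^{\gamma L}s/(KL)$.

By Eq. 11, the expected number of regular rounds in the first two cases is $O(K/\sqrt s)$. At most $s$ probes are rejected, so the expected number in the third case is $O(KLe^{-\gamma L})$. Both are $o(K)$. By Markov's inequality, all $K$ rounds are regular with probability $o(1)$.

On the other hand, with probability $1-o(1)$, the event in Eq. 10 fails, no regular round rejects a defective probe, and at most $2\sqrt s$ decoys are submitted. Suppose these statements hold and no error occurs. Then there are at most $J+2\sqrt s<s$ rejections, so all $K$ rounds are played. By induction, $H_j=H_j'$ throughout and every round is regular. Hence the probability of no error is $o(1)$. ∎

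## Appendix D. Proof of Lemma 2

On $(0,\ell)$ we have $0<x<1$. Put $v=(1-x)/(1+x)$ and $r=x'/x=1+(\kappa/x)^{1/4}$. Then

$$
G=1-v^4,\qquad G'=2rv^3(1-v^2),\qquad x\le G\le8x .
$$

The function $G'/G=2rv^3/(1+v^2)$ is decreasing in $t$, and $G'/(1-G)=8x'/(1-x^2)$ is increasing. This proves log-concavity. The fourth powers make $G$ three times continuously differentiable at both endpoints.

Direct substitution gives

$$
\frac{G'^2}{G(1-G)}=r^2G\,\frac{4v^2}{(1+v^2)^2}\le r^2G,\qquad\frac{G'^4}{G^3}\le r^4G,
$$

$$
\frac{G'^4}{(1-G)^3}=16r^4(1-v^2)^4\le16r^4G .
$$

Also $r^4G\le8(1+\kappa/x)\cdot8x=64(x+\kappa)\le64(G+\kappa)$, which bounds the fourth powers. If $\kappa/x\le\theta^4$, then $r\le1+\theta$. Otherwise $r^2G\le64(x+\kappa)\le128\kappa/\theta^4$. This proves the first inequality.

Finally, the first three derivatives of $x$ are at most $C\kappa e^t\le C(x+\kappa)$ in absolute value. As a function of $x\in[0,1]$, $G$ has bounded derivatives. Since $x+\kappa$ is bounded, the chain rule gives the remaining estimates. ∎

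## Appendix E. Proof of Lemma 3

We may assume that the analyst is deterministic. Only finitely many directions can then occur, so we write $W(w)=\langle w,Z\rangle$ with $Z$ a finite-dimensional standard normal vector.

Take $\theta=\eta/4$. We have $\delta-2b_j\ge(1+\eta/2)(\delta_*-2B_j)$ and $\ell/L\to1$. With Eq. 3, this gives eventually, for all $j<s$,

$$
(1+\theta)^2\lambda_j^2\le\frac{L^2}{(\delta_*-2B_j)^2}\le B_{j+1}^2-B_j^2 . \tag{13}
$$

Since $\delta-2b_j\ge\eta\delta_*/2$, the largest rate $\Lambda=\max_j\lambda_j$ satisfies $\Lambda^2s\le C\delta^2$.

### E.1. The Posterior

Let $\mathcal F_k$ be generated by the first $k$ answers and the signs of the rejected statistics. Let $\nu_k$ be the law of $Z$ given $\mathcal F_k$, and let $m_k$ be its mean. Then $(m_k)$ is a martingale with $m_0=0$.

The three outcomes of a round have likelihoods

$$
q_j(y),\qquad q_j(-y),\qquad(1-q_j(y))(1-q_j(-y)),
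$$

all log-concave by Lemma 2. So $\nu_k$ has a log-concave density with respect to the standard normal law. Every such measure $\nu$, with mean $m$, satisfies the logarithmic Sobolev inequality and its sub-Gaussian consequence (Bakry & Émery, 1985; Bobkov & Ledoux, 2000):

$$
\mathrm{KL}(\nu'\|\nu)\le\frac12\int\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2d\nu',\qquad\int e^{\langle u,z-m\rangle}d\nu(z)\le e^{|u|^2/2}. \tag{14}
$$

The second inequality and a union bound show that, with probability at least $1-2/K$,

$$
|\langle w_k,Z\rangle|\le|m_{k-1}|+2\sqrt{\log K}\qquad\text{for all }k. \tag{15}
$$

### E.2. One Round

Let $d_k=m_k-m_{k-1}$. Let $S_k$ be the derivative in $y$, at $y_k$, of the log-likelihood of the observed outcome. The variational formula for relative entropy and Eq. 14 give

$$
|d_k|^2\le2\,\mathrm{KL}(\nu_k\|\nu_{k-1})\le\mathbb E[S_k^2\mid\mathcal F_k].
$$

Let $\pi_k$ be the conditional probability of rejection given $\mathcal F_{k-1}$. If $j$ rejections precede round $k$, then Lemma 2, Jensen's inequality and Eq. 13 yield

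$$
\mathbb E[|d_k|^2\mid\mathcal F_{k-1}]\le(B_{j+1}^2-B_j^2)\pi_k+C\Lambda^2\kappa, \tag{16}
$$

$$
\mathbb E[|d_k|^p\mid\mathcal F_{k-1}]\le C\Lambda^p(\pi_k+\kappa)\qquad(p=2,4). \tag{17}
$$

### E.3. Concentration

Let $R=\lfloor\min\{\sqrt s,\sqrt L\}\rfloor$ and $n=\lceil s/R\rceil$. Then $R\to\infty$, $R=o(\delta^2)$ and $\kappa K\le n/R$.

Put $\tau_0=0$. For $1\le i\le R$, let $\tau_i$ be the round of rejection number $in$, or the last round if there is no such rejection. Block $i$ consists of the rounds in $(\tau_{i-1},\tau_i]$. Define

$$
V_i=m_{\tau_i}-m_{\tau_{i-1}},\qquad V_i^*=\max_{\tau_{i-1}\le k\le\tau_i}|m_k-m_{\tau_{i-1}}|.
$$

A block contains at most $n$ rejections. Their count minus $\sum\pi_k$ is a martingale sum of variance at most $n$, so $\mathbb E(\sum\pi_k)^2\le4n^2$ over a block. We use the dimension-free Burkholder–Rosenthal inequality (Pinelis, 1994, Theorem 4.1), with sums over the block, followed by Eq. 17:

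$$
\mathbb E(V_i^*)^4\le C\,\mathbb E\Big(\sum\mathbb E[|d_k|^2\mid\mathcal F_{k-1}]\Big)^2+C\,\mathbb E\sum|d_k|^4\le C\Lambda^4n^2\le\frac{C\delta^4}{R^2}. \tag{18}
$$

In particular, $\max_iV_i^*=o_P(\delta)$.

Put $v_i=\mathbb E[|V_i|^2\mid\mathcal F_{\tau_{i-1}}]$, and set $B_j=B_s$ for $j>s$. Each value of $j$ sees at most one rejection, so Eq. 16 gives

$$
v_i\le B_{in}^2-B_{(i-1)n}^2+C\Lambda^2\kappa K .
$$

Now expand

$$
|m_{\tau_r}|^2=\sum_{i\le r}v_i+\sum_{i\le r}(|V_i|^2-v_i)+2\sum_{i\le r}\langle m_{\tau_{i-1}},V_i\rangle .
$$

The first sum is at most $B_{rn}^2+C\delta^2/R$. The other two are martingales in $r$, so $\mathbb E|m_{\tau_r}|^2\le C\delta^2$. By Eq. 18, the second sum has variance at most $C\delta^4/R$.

For the third sum, write $m=m_{\tau_{i-1}}$. Then $\langle m,V_i\rangle=\mathbb E[\langle m,Z-m\rangle\mid\mathcal F_{\tau_i}]$. By Eq. 14, the posterior covariance is at most the identity, so $\mathbb E\langle m,V_i\rangle^2\le\mathbb E|m|^2$. The third sum therefore has variance at most $CR\delta^2=o(\delta^4)$.

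Doob's inequality gives $|m_{\tau_r}|^2\le B_{rn}^2+o_P(\delta^2)$, uniformly in $r$. If $j$ rejections precede round $k$, take $r=\lfloor j/n\rfloor$. Then, uniformly in $k$,

$$
|m_{k-1}|\le|m_{\tau_r}|+V_{r+1}^*\le B_j+o_P(\delta).
$$

Together with Eqs. 1 and 15, this shows that with probability $1-o(1)$ every round has $|y_k-\mu_k|<b_j$. On that event, a null has $|y_k|<b_j\le T_k$ and is accepted. An effect of size at least $\delta$ has $|y_k|>\delta-b_j\ge T_k$ and is rejected. None of the bounds depends on the analyst. ∎

## Appendix F. Proof of Theorem 4

Put $M=s\log K$. Then $\delta\le CM^{1/2}$ and $\Lambda s\le CM^{3/4}$. Fix a deterministic analyst. Its tree has at most $K^s=e^M$ query nodes.

For a vector $y$ indexed by these nodes, consider the *ideal run*, which rejects at node $v$ when $|y_v|$ exceeds the random cutoff. The rejection probability is $q_v=q_j(|y_v|)$, where $j$ is the number of rejections preceding $v$. Let $\Psi(y)$ be the probability that this run makes a $\delta$-error. Starting from any node, the sum along the random path satisfies

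$$
\mathbb E\sum_v(q_v+\kappa)\le s+\kappa K\le2s. \tag{19}
$$

### F.1. Smoothness of the Error Probability

We claim that, for $i=1,2,3$ and all vectors $y,h$,

$$
\Big|\frac{d^i}{dt^i}\Psi(y+th)\Big|\le C(\Lambda s\|h\|_\infty)^i . \tag{20}
$$

Let $\Psi_v$ be the error probability given that node $v$ is reached. It is constant at the leaves. At a query node with children $v1$ and $v0$, it equals $q_v\Psi_{v1}+(1-q_v)\Psi_{v0}$. Differentiating and iterating down the tree gives

$$
\Psi_v^{(i)}=\mathbb E\sum_u\sum_{l=1}^i\binom il\,q_u^{(l)}\,(\Psi_{u1}-\Psi_{u0})^{(i-l)},
$$

where $u$ runs over the random path from $v$. By Lemma 2, $|q_u^{(l)}|\le C(\Lambda\|h\|_\infty)^l(q_u+\kappa)$. Eq. 19 and induction on $i$ prove Eq. 20 at every node.

### F.2. Gaussian Approximation

Let $Y_v=(c_{11}-c_{10})/(\sigma\sqrt N)$, computed for the variable at node $v$. Its mean is $\mu_v$, and by concavity its variance is

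$$
\frac{p_1(1-p_1)+p_0(1-p_0)}{2\sigma^2}\le1 .
$$

The vector $Y-\mu$ is a sum of $N$ independent centered vectors, each of sup norm at most $1/(\sigma_0\sqrt N)$. Following Lindeberg's method, replace them one at a time by Gaussian vectors with the same covariances. The dimension is at most $e^M$, so the sup norm of each Gaussian vector has third moment at most $CM^{3/2}/(\sigma_0\sqrt N)^3$. By Taylor's formula, Eq. 20 and Eq. 4, the total change in $\mathbb E\Psi$ is at most

$$
\frac{C(\Lambda s)^3M^{3/2}}{\sigma_0^3\sqrt N}\le CM^{-1/4}.
$$

After the replacement we are in the Gaussian model. Lemma 3 therefore gives $\mathbb E\Psi(Y)=o(1)$.

### F.3. Estimated Margins and Laplace Noise

By Hoeffding's inequality, $|\hat p-p|\le\sqrt{M/N}$ at all nodes with probability at least $1-2e^{-M}$. In that case $|\hat\sigma/\sigma-1|\le\sqrt{M/N}/\sigma_0^2$. With probability $1-O(1/K)$, every Laplace variable is at most $2\log K$ times its scale in absolute value.

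On these events, dividing the test in Algorithm 1 by $\sigma$ shows that it rejects exactly when $|Y_v|>T_k+e_k$, where

$$
|e_k|\le\frac{\delta\sqrt M}{\sigma_0^2\sqrt N}+\frac{Cs\Delta\log K}{\epsilon\sigma_0}\le CM^{-5/2}=:h_0 .
$$

For $\epsilon=\infty$, this bound also absorbs rounding of $z_k$ to precision $M^{-3}$.

Couple Algorithm 1 with the ideal run on $Y$ by using the same cutoffs. On the events above, they can first differ only at a node where $\big||Y_v|-T_k\big|\le h_0$. By Lemma 2, $\log(q_j+\kappa)$ is $C\Lambda$-Lipschitz. Since $\Lambda h_0\le1$ eventually, this coincidence has conditional probability at most $C\Lambda h_0(q_v+\kappa)$. Summing along the ideal run with Eq. 19 gives $C\Lambda sh_0=o(1)$.

The error probability of Algorithm 1 is thus at most $\mathbb E\Psi(Y)+o(1)=o(1)$. ∎
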